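# A short proof of the Bartlett–Lugosi inequality for uniform deviations

Claude

*Autonomous unpublished manuscript*

**Key words:** relative deviations, symmetrization, covering numbers, Vapnik–Chervonenkis inequality.

## Abstract

We give a short proof of the inequality of Bartlett and Lugosi (1999) for relative deviations of averages from their means. The Cauchy–Schwarz inequality and the convexity of $\cosh\sqrt u$ replace the usual symmetrization lemmas and handle both tails at once. The constants are unchanged, the condition on the sample size disappears, and $d_1$ covering numbers suffice. The inequalities of Vapnik and Chervonenkis and of Pollard and Haussler follow with better constants.

## 1 Introduction

Suppose that $X_1,X_2,\ldots$ are independent with a common distribution on a set $\mathcal X$, and that $\mathcal F$ is a nonempty class of functions from $\mathcal X$ to $[0,1]$. Write $X_1^m=(X_1,\ldots,X_m)$ and

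$$P(f)=\mathbf Ef(X_1),\qquad P_m(f)=\frac1m\sum_{i=1}^m f(X_i).$$

The problem is to bound $|P(f)-P_n(f)|$ for all $f\in\mathcal F$ simultaneously, with a smaller bound for functions of small mean. Points $x_1,\ldots,x_m$ determine the distances

$$d_1(f,g)=\frac1m\sum_{i=1}^m|f(x_i)-g(x_i)|,\qquad d_\infty(f,g)=\max_{i\le m}|f(x_i)-g(x_i)|.$$

For $p\in\{1,\infty\}$, the covering number $N_p(\mathcal F,x_1^m,\delta)$ is the least number of open $d_p$-balls of radius $\delta$, with arbitrary centres, that cover $\mathcal F$. Since $d_1\le d_\infty$, we have $N_1\le N_\infty$. Throughout, $\gamma$ and $\epsilon$ are positive, and a ratio with zero denominator is read as zero. As usual, all functions, suprema and covering numbers are assumed measurable.

For a binary-valued class, let $S(\mathcal F,x_1^m)$ count the distinct vectors $(f(x_1),\ldots,f(x_m))$. The inequality of Vapnik and Chervonenkis (1974), in the form given by Anthony and Shawe-Taylor (1993), is

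$$\mathbf P\left[\sup_{f\in\mathcal F}\frac{P(f)-P_n(f)}{\sqrt{P(f)}}>\epsilon\right]\le4\,\mathbf ES(\mathcal F,X_1^{2n})\,e^{-n\epsilon^2/4}.\tag{1}$$

For general classes, the work of Pollard (1986) and Haussler (1992) gives, for $\nu>0$ and $0<\beta<1$,

$$\mathbf P\left[\sup_{f\in\mathcal F}\frac{|P(f)-P_n(f)|}{P(f)+P_n(f)+\nu}>\beta\right]\le4\,\mathbf EN_1\left(\mathcal F,X_1^{2n},\frac{\beta\nu}8\right)e^{-n\nu\beta^2/8}.\tag{2}$$

We quote (2) from Bartlett and Lugosi (1999), who brought the two lines of work together. Their main theorem states that, for $n\ge1/\gamma^2$,

$$\mathbf P\left[\sup_{f\in\mathcal F}\frac{P(f)-P_n(f)-\gamma}{\sqrt{P(f)}}>\epsilon\right]\le2\,\mathbf EN_\infty\left(\mathcal F,X_1^{2n},\frac\gamma4\right)e^{-n\epsilon^2/4}\tag{3}$$

and

$$\mathbf P\left[\sup_{f\in\mathcal F}\frac{P_n(f)-P(f)-\gamma}{\sqrt{P_n(f)}}>\epsilon\right]\le2\,\mathbf EN_\infty\left(\mathcal F,X_1^{2n},\frac\gamma4\right)e^{-n\epsilon^2/4}.\tag{4}$$

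Their proof selects a function with a large deviation and shows that its average over a second sample is likely to fall on the favourable side of a threshold. It then transfers the deviation to the two samples by a monotonicity argument. This is done once for each tail. The probability estimate, which uses the Chebyshev–Cantelli inequality, is the source of the condition on $n$. The corresponding step for (1) needs a delicate bound on the binomial distribution; see Cortes, Greenberg and Mohri (2019).

The arguments closest to ours symmetrize by Jensen's inequality instead. Panchenko (2003, Lemma 1 and Corollary 1) bounds a squared normalized deviation by the conditional mean of its two-sample version, and then applies a comparison lemma for tails. That lemma costs a factor $e$, so it does not give the constant in (3) and (4). Portier (2026) applies Jensen's inequality to the exponential of the ratio, and obtains similar bounds, with constants $1$ or $3/2$, in terms of shatter coefficients of sets and subgraphs. This exponential is not always convex. The proof therefore needs a three-part convexity lemma, established by calculus, and treats the two tails separately. It also needs a restriction on the parameters or an extra argument for sets containing no sample point.

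Our observation is that no such lemma is needed if one uses the hyperbolic cosine. It is a convex function of the *square* of its argument, which is the quantity that symmetrizes well. Its mean at a sum of random signs is an explicit product. Finally, the bound $\cosh x\ge e^x/2$ supplies exactly the factor $2$. Section 2 gives the proof, and Section 3 records a consequence for learning.

## 2 The inequality and its proof

**Theorem 1** *For every $n\ge1$,*

$$\mathbf P\left[\sup_{f\in\mathcal F}\frac{|P(f)-P_n(f)|-\gamma}{\sqrt{\frac12(P(f)+P_n(f))}}>\epsilon\right]\le2\,\mathbf EN_1\left(\mathcal F,X_1^{2n},\frac\gamma4\right)e^{-n\epsilon^2/4}.$$

This contains both (3) and (4). Indeed, when the numerator in either of them is positive, the number under the square root is the larger of $P(f)$ and $P_n(f)$, and so is at least their average. Also, $N_1\le N_\infty$.

**Proof.** Denote the event by $A$ and the covering number by $N$. Let $P_n'(f)=\frac1n\sum_{i=1}^nf(X_{n+i})$, so that $P_{2n}=\frac12(P_n+P_n')$, and consider the bounded random variable

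$$M=\sup_{f\in\mathcal F}\frac{\big(|P_n'(f)-P_n(f)|-\gamma\big)_+}{\sqrt{P_{2n}(f)}}.$$

We prove two bounds for every $\lambda>0$. Combining them at $\lambda=n\epsilon/2$ gives the theorem.

STEP 1. $\quad\mathbf P[A]\le2e^{-\lambda\epsilon}\,\mathbf E\cosh(\lambda M)$.

PROOF: Every $f\in\mathcal F$ satisfies $|P_n'(f)-P_n(f)|\le\gamma+M\sqrt{P_{2n}(f)}$. Take the conditional expectation $\mathbf E'$ given $X_1^n$. By the Cauchy–Schwarz inequality,

$$|P(f)-P_n(f)|\le\mathbf E'|P_n'(f)-P_n(f)|\le\gamma+\sqrt{\mathbf E'M^2}\,\sqrt{\tfrac12(P(f)+P_n(f))}.$$

Hence $\mathbf E'M^2>\epsilon^2$ on $A$. The function $\cosh(\lambda\sqrt u)=\sum_{k\ge0}\lambda^{2k}u^k/(2k)!$ has positive coefficients, so it is increasing and convex for $u\ge0$. By Jensen's inequality, on $A$,

$$\mathbf E'\cosh(\lambda M)\ge\cosh(\lambda\epsilon)\ge\tfrac12e^{\lambda\epsilon}.$$

Markov's inequality now gives the claim.

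STEP 2. $\quad\mathbf E\cosh(\lambda M)\le e^{\lambda^2/n}\,\mathbf EN$.

PROOF: Identify $f$ with the vector in $[0,1]^{2n}$ whose coordinates are $f_i=f(X_i)$, so that $P_{2n}$ is the average of the coordinates. Take independent uniform signs $\sigma_1,\ldots,\sigma_n$, independent of the sample, and put

$$R(f)=\frac1n\sum_{i=1}^n\sigma_i(f_{n+i}-f_i),\qquad M_\sigma=\sup_{f\in\mathcal F}\frac{(|R(f)|-\gamma)_+}{\sqrt{P_{2n}(f)}}.$$

Exchanging $X_i$ and $X_{n+i}$ whenever $\sigma_i=-1$ preserves the law of the sample and turns $M$ into $M_\sigma$. Thus these two variables have the same law.

Now fix the sample. Within the cube $[0,1]^{2n}$, the class is covered by $N$ compact sets of $d_1$-diameter at most $\gamma/2$. Choose in each set a point $h$ that minimizes $P_{2n}$. For $f$ in the same set as $h$,

$$P_{2n}(h)\le P_{2n}(f)\qquad\text{and}\qquad|R(f)-R(h)|\le2d_1(f,h)\le\gamma.$$

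Therefore $M_\sigma\le\max_h|R(h)|/\sqrt{P_{2n}(h)}$. (If $P_{2n}(h)=0$, then $h=0$ and $|R(f)|\le\gamma$, so such an $f$ contributes zero.)

Since $(h_{n+i}-h_i)^2\le h_{n+i}+h_i$, each ratio $R(h)/\sqrt{P_{2n}(h)}$ has the form $\sum_i\sigma_ia_i(h)$ with $\sum_ia_i(h)^2\le2/n$. Bound the maximum by a sum and average over the signs. By their symmetry and independence, and since $\cosh x\le e^{x^2/2}$,

$$\mathbf E_\sigma\cosh(\lambda M_\sigma)\le\sum_h\mathbf E_\sigma\cosh\Big(\lambda\sum_{i=1}^n\sigma_ia_i(h)\Big)=\sum_h\prod_{i=1}^n\cosh(\lambda a_i(h))\le Ne^{\lambda^2/n}.$$

Averaging over the sample finishes the proof. □

**Remark.** The second sample and the exchange argument go back to Vapnik and Chervonenkis (1971). The normalization by $P_{2n}$ and the bound on $\sum_ia_i(h)^2$ are as in Anthony and Shawe-Taylor (1993) and Bartlett and Lugosi (1999). The last display is the standard computation behind the inequality of Hoeffding (1963), and Portier (2026) uses it in the same place. The first display of Step 1 is a form of Panchenko's observation. The hyperbolic cosine is itself a familiar tool for exponential bounds; see Pinelis (1994).

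What we add is its use in Step 1, together with the choice of $h$ in Step 2. Bartlett and Lugosi shift a cover so that it lies below the class at every sample point, which calls for $d_\infty$. Only the *average* of $h$ needs to lie below that of $f$, and so $d_1$ is enough. □

Theorem 1 also yields (1) and (2), with better constants and no condition on $n$. For a binary-valued class, bound $N_1$ by $S$ and let $\gamma\downarrow0$. This gives a two-sided version of (1) with $2$ in place of $4$. For (2) we have the following.

**Corollary 1** *For every $n\ge1$, $\nu>0$ and $0<\beta<1$,*

$$\mathbf P\left[\sup_{f\in\mathcal F}\frac{|P(f)-P_n(f)|}{P(f)+P_n(f)+\nu}>\beta\right]\le2\,\mathbf EN_1\left(\mathcal F,X_1^{2n},\frac{\beta\nu}8\right)e^{-n\nu\beta^2}.$$

**Proof.** Take $\gamma=\beta\nu/2$ and $\epsilon=2\beta\sqrt\nu$. With $s=P(f)+P_n(f)$, the arithmetic–geometric mean inequality gives

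$$\gamma+\epsilon\sqrt{s/2}=\frac{\beta\nu}2+2\beta\sqrt{s\cdot\frac\nu2}\le\beta(s+\nu).$$

The event is therefore contained in that of Theorem 1. □

**Remark.** For a single tail, the factor $2\,\mathbf EN$ in Theorem 1 can be reduced to $\max(\mathbf EN,2)$. Replace the absolute differences in $A$ and $M$ by the corresponding signed differences, and run the proof with $\cosh x-1$ in place of $\cosh x$. Only the positive part of $\sum_i\sigma_ia_i(h)$ then enters Step 2, and by symmetry this halves the expectation. With $v=e^{n\epsilon^2/4}$, the resulting bound is

$$\frac{v-1}{v^2+v^{-2}-2}\,\mathbf EN.$$

If $v\ge2$, the denominator is at least $v^2-v$, so the bound is at most $\mathbf EN/v$. If $v<2$, the claim is trivial. For a class of at least two sets, letting $\gamma\downarrow0$ lowers the constant $3/2$ in Theorem 1 of Portier (2026) to $1$. □

## 3 Consequence for learning

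Bartlett and Lugosi apply (3) to empirical loss minimization with $\gamma=\epsilon/2$. For this choice, (3) is available only when $n\ge4/\epsilon^2$. Yet when the optimal loss is small, the sample sizes of interest are of order $1/\epsilon$. With Theorem 1 their argument works for all $n$, and with $d_1$ covering numbers.

Consider i.i.d. pairs $(X_i,Y_i)$, write $D_m$ for the first $m$ of them, and fix a loss $l$ with values in $[0,1]$. Put

$$L(f)=\mathbf E\,l(f(X_1),Y_1),\qquad L_n(f)=\frac1n\sum_{i=1}^nl(f(X_i),Y_i),\qquad L^*=\inf_{f\in\mathcal F}L(f).$$

Suppose that $f_n$ minimizes $L_n$ over $\mathcal F$, and let $\mathcal L$ consist of the functions $(x,y)\mapsto l(f(x),y)$ with $f\in\mathcal F$.

**Theorem 2** *For every $n\ge1$,*

$$\mathbf P[L(f_n)-L^*>2\epsilon]\le2\,\mathbf EN_1\left(\mathcal L,D_{2n},\frac\epsilon8\right)e^{-n\epsilon^2/(4L^*+8\epsilon)}+e^{-n\epsilon^2/(8L^*+2\epsilon)}.$$

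**Proof.** Put $r=L^*+2\epsilon$. Apply Theorem 1 to $\mathcal L$, with $\gamma=\epsilon/2$ and with $\epsilon/\sqrt r$ in place of $\epsilon$. Outside an event whose probability is at most the first term, every $f$ with $L(f)>r$ satisfies

$$L_n(f)\ge L(f)-\epsilon\sqrt{\frac{L(f)}r}-\frac\epsilon2\ge L(f)\left(1-\frac\epsilon r\right)-\frac\epsilon2>L^*+\frac\epsilon2.$$

Outside that event, then, $L(f_n)>r$ forces $L_n(g)>L^*+\epsilon/2$ for every $g\in\mathcal F$.

Fix $g$ with $t=L^*+\epsilon/2-L(g)>0$. Its loss lies in $[0,1]$ and has variance at most $L(g)$, so Bernstein's inequality (see Bennett, 1962) gives

$$\mathbf P[L_n(g)>L(g)+t]\le\exp\left(-\frac{nt^2}{2L(g)+2t/3}\right).$$

As $L(g)\to L^*$, the right side tends to $e^{-n\epsilon^2/(8L^*+4\epsilon/3)}$, which is at most the second term. □
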